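\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\biboptions{numbers,sort&compress}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of a Corrected Theorem on Field-of-View and Input Constrained Impact Time Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a corrected form of the main theorem of Singh, Kumar, and Mukherjee on constrained impact time guidance against a stationary target. The guidance law is unchanged. The printed theorem is false, and counterexamples show that each correction is needed. We assume an admissible initial state, a navigation constant of at least one, and a bounded command, which the original argument also needs. Then the field-of-view and acceleration limits hold, and the impact time error tends to zero within a corrected envelope. The closed loop ends either on the target at the desired time, or earlier on a collision course that reaches the target at that time once the acceleration is reset to zero. The proof uses a geometric inequality, one differentiation, and a continuation argument, and it requires no lemma. Separately, for navigation constants above two, the assumption on the command can be replaced by a sufficiently large actuator limit.
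\end{abstract}

\begin{keyword}
Impact time \sep Field-of-view constraints \sep Input saturation \sep Maximal solutions
\end{keyword}
\end{frontmatter}

\section{Introduction}
Impact time guidance prescribes when an interceptor reaches its target. At constant speed, arrival can be delayed only by bending the path. The bending is limited by the seeker's field-of-view (FOV) and by the available lateral acceleration, so a guarantee of timely arrival must account for both limits.

Feedback of the impact time error was combined with proportional navigation in \cite{jeon}. FOV limits were treated by biased proportional navigation in \cite{he} and by optimal control in \cite{lu}. In \cite{km}, the FOV limit was converted into two barriers on the time-to-go error. Singh, Kumar, and Mukherjee \cite{skm} joined these barriers to a smooth saturation model through the backstepping design of \cite{tgt,trg}. Their main result, \cite[Theorem~2]{skm}, asserts interception at the desired time, both constraints, and an explicit envelope for the error. Its proof, the only one we know, carries two barrier branches through a long Lyapunov calculation. It is supported by an invariance lemma from \cite{tgt}, a logarithmic inequality from \cite{ren}, and a separate theorem on the saturation model.

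That argument has two gaps. The saturation theorem assumes a bounded command, and this is never verified. Also, the solution is taken to exist until interception, although the barriers depend on the state and may collapse earlier. In fact, \emph{the printed statement is false, and we do not prove it verbatim}. Some hypothesis on the actuator is necessary. The envelope lacks a $2p$-th root, and its rate must be the one actually derived in the proof in \cite{skm}. Finally, the last part of the flight may have to be a straight segment, on which the law is undefined.

The contributions are as follows. Firstly, Theorem~\ref{thm:main} proves every conclusion of \cite[Theorem~2]{skm}, with these corrections, for all positive gains, all admissible initial states, and navigation constant $\mathcal N\ge1$. The simplification comes from observing that the barriers squeeze the remaining time between two multiples of the range. The impact time is therefore fixed without any convergence argument. Secondly, Theorem~\ref{thm:peak} shows that, for $\mathcal N>2$, the actuator hypothesis holds exactly when the actuator limit exceeds a finite threshold. Thirdly, Section~\ref{sec:cases} gives the counterexamples. The proof of Theorem~\ref{thm:main} uses neither of these last two parts.

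The law and its barriers are due to \cite{skm,km}. The Lyapunov function, which appears in the statement itself, is that of \cite{trg}, and Step~2 below condenses the calculation of \cite{trg,skm}. Working with a maximal solution on the open set where a singular feedback is defined is standard in funnel control, where the need for a feasibility condition under saturation is also well known \cite{bir}.

\section{Problem Formulation}
An interceptor moves in a plane at constant speed $V_M>0$ toward a stationary target. Its range $r$, lead angle $\sigma$, and lateral acceleration $a_M$ satisfy
\begin{equation}\label{kin}
\dot r=-V_M\cos\sigma,\qquad \dot\sigma=\frac{a_M}{V_M}+\frac{V_M\sin\sigma}{r}.
\end{equation}

\begin{definition}
Fix a desired impact time $t_d$ and a navigation constant $\mathcal N\ge1$, and put $\kappa=2(2\mathcal N-1)\ge2$. The \emph{impact time error} is
\begin{equation}\label{err}
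\varrho=\frac{r}{V_M}\Big(1+\frac{\sin^2\sigma}{\kappa}\Big)-(t_d-t).
\end{equation}
\end{definition}

\begin{problem}\label{prob}
Given $0<\sigma_{\max}<\pi/2$ and $a_{\max}>0$, achieve $r\to0$ and $\varrho\to0$ as $t\to t_d$, while $|\sigma|\le\sigma_{\max}$ and $|a_M|\le a_{\max}$.
\end{problem}

\begin{remark}
The range $\mathcal N\ge1$ covers that of \cite{skm}, where $\kappa>2$ is used in the analysis and $\mathcal N=3$ in the simulations.
\end{remark}

\section{Main Results}
We first recall the barriers and the law, and then prove the theorem. The only outside result needed is the continuation theorem for ordinary differential equations. It states that a locally Lipschitz equation on an open set of time--state space has a unique maximal solution through each point, and that the forward graph of this solution lies in no compact subset of the open set.

\subsection{Field-of-View Constraints as Barriers}
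Put $\Lambda=1+\sin^2\sigma_{\max}/\kappa$. The barriers are the values of \eqref{err} at $\sigma=\sigma_{\max}$ and at $\sigma=0$:
\[
\varrho_1=\frac{\Lambda r}{V_M}-(t_d-t),\qquad \varrho_2=\frac{r}{V_M}-(t_d-t).
\]
Thus $\dot\varrho_1=1-\Lambda\cos\sigma$, $\dot\varrho_2=1-\cos\sigma$, and
\begin{equation}\label{gaps}
\varrho-\varrho_2=\frac{r\sin^2\sigma}{\kappa V_M},\qquad
\varrho_1-\varrho=\frac{r(\sin^2\sigma_{\max}-\sin^2\sigma)}{\kappa V_M}.
\end{equation}
Call a state \emph{admissible} if it belongs to the open set
\[
\mathcal D=\{(t,r,\sigma,a_M):\ \varrho_2<0<\varrho_1,\quad 0<|\sigma|<\sigma_{\max},\quad |a_M|<a_{\max}\}.
\]
The first of these conditions says precisely that
\begin{equation}\label{squeeze}
0<r<V_M(t_d-t)<\Lambda r .
\end{equation}
At $t=0$, this is the interior of the range of impact times for which the law is proposed in \cite{skm}. By \eqref{gaps}, $\varrho_2<\varrho<\varrho_1$ on $\mathcal D$.

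\subsection{Input Saturation Model and Guidance Law}
Differentiating \eqref{err} gives $\dot\varrho=\mathcal F+\mathcal Ga_M$, where
\[
\mathcal F=1-\cos\sigma\Big(1-\frac{\sin^2\sigma}{\kappa}\Big),\qquad
\mathcal G=\frac{r\sin2\sigma}{\kappa V_M^2}.
\]
Fix gains $\bar\kappa_1,\bar\kappa_3,\bar\beta,\rho>0$, an integer $p\ge1$, and an even integer $n\ge2$. Let $b=\varrho_1$ if $\varrho>0$, and $b=\varrho_2$ otherwise, so that $0\le\varrho/b<1$ on $\mathcal D$. Set
\begin{gather*}
\mu=\frac1{b^{2p}-\varrho^{2p}},\qquad
\bar\kappa_2=\sqrt{\bar\beta+(\dot\varrho_1/\varrho_1)^2+(\dot\varrho_2/\varrho_2)^2},\\
\alpha=-\frac{\mathcal F+(\bar\kappa_1+\bar\kappa_2)\varrho}{\mathcal G},\qquad z=a_M-\alpha .
\end{gather*}
The saturation model and the command of \cite{skm} are
\begin{equation}\label{law}
\dot a_M=\Big[1-\Big(\frac{a_M}{a_{\max}}\Big)^n\Big]a_M^c-\rho a_M,\qquad
a_M^c=\frac{\rho a_M+\dot\alpha-\mu\mathcal G\varrho^{2p-1}-\bar\kappa_3z}{1-(a_M/a_{\max})^n}.
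\end{equation}
Here $\dot\alpha$ is the derivative of $\alpha$ along \eqref{kin}, as in the proof in \cite{skm}. (The expansion printed there is erroneous; for instance, it adds a range to a time.) Substitution yields
\begin{equation}\label{loop}
\dot\varrho=-(\bar\kappa_1+\bar\kappa_2)\varrho+\mathcal Gz,\qquad
\dot z=-\mu\mathcal G\varrho^{2p-1}-\bar\kappa_3z .
\end{equation}

The closed loop \eqref{kin}, \eqref{law} is locally Lipschitz on $\mathcal D$, because the two smooth branches of $\mu\varrho^{2p-1}$ agree at $\varrho=0$. At every boundary point of $\mathcal D$, a denominator in $\bar\kappa_2$, $\alpha$, $\mu$, or $a_M^c$ vanishes. Hence a solution that starts in $\mathcal D$ remains there for as long as the law is defined.

\subsection{Guarantees with FOV and Input Constraints}
Define
\[
W=-\frac1{2p}\ln\big(1-(\varrho/b)^{2p}\big),\qquad
\mathscr V=W+\frac{z^2}{2},\qquad
\kappa_p=\min\{p\bar\kappa_1,\bar\kappa_3\}.
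\]

\begin{theorem}\label{thm:main}
Let $\mathcal N\ge1$, let the gains be as above, and let the state at $t=0$ be admissible. Let $[0,T)$ be the maximal interval of existence of the closed loop \eqref{kin}, \eqref{law}.
\begin{enumerate}
\item[(i)] One has $T\le t_d$, and $|\sigma|<\sigma_{\max}$ and $|a_M|<a_{\max}$ on $[0,T)$. Moreover, $r\to0$ as $t\to T$ if and only if $T=t_d$, and then $\varrho\to0$.
\item[(ii)] On $[0,T)$, one has $m(t)\varrho_2\le\varrho\le m(t)\varrho_1$, where
\begin{equation}\label{env}
m(t)=\Big[1-\exp\big(-2p\,\mathscr V(0)\,e^{-2\kappa_pt}\big)\Big]^{1/(2p)}<1 .
\end{equation}
\item[(iii)] Suppose that $a_M^c$ is bounded on $[0,T)$ or, more generally, that
\begin{equation}\label{H}
\sup_{[0,T)}|a_M|<a_{\max}.
\end{equation}
Then either $T=t_d$, or $T<t_d$ and $\varrho\to0$, $\sigma\to0$, $r\to V_M(t_d-T)$ as $t\to T$.
\end{enumerate}
Consequently, under \eqref{H}, the law solves Problem~\ref{prob}, with $a_M$ set to zero on $[T,t_d)$ if $T<t_d$.
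\end{theorem}

\begin{proof}
\emph{Step 1: constraints and impact time.} The solution lies in $\mathcal D$, so both constraints hold. By \eqref{squeeze}, $T\le t_d$, and $r\to0$ exactly when $t\to t_d$. In that case both terms of \eqref{err} tend to zero. This proves (i).

\emph{Step 2: the envelope.} Both branches of $W$ vanish to at least second order at $\varrho=0$, so $W$ is $C^1$. Its definition gives
\[
\dot W=\mu\varrho^{2p-1}\big(\dot\varrho-\varrho\,\dot b/b\big),\qquad
\mu\varrho^{2p}=e^{2pW}-1\ge2pW,
\]
where $\dot b$ is the derivative of the barrier in use. Since $\bar\kappa_2\ge|\dot b/b|$, \eqref{loop} yields
\begin{equation}\label{diss}
\dot{\mathscr V}=-\big(\bar\kappa_1+\bar\kappa_2+\dot b/b\big)\mu\varrho^{2p}-\bar\kappa_3z^2\le-2\kappa_p\mathscr V .
\end{equation}
Hence $z$ is bounded and $W\le\mathscr V(0)e^{-2\kappa_pt}$. The latter is the inequality $\varrho/b\le m(t)$, which proves (ii).

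\emph{Step 3: how the solution ends.} If $|a_M^c|\le U$, then for $a_M\ne0$ the derivative of $|a_M|$ is at most $[1-(a_M/a_{\max})^n]U-\rho|a_M|$. This is negative for $|a_M|$ near $a_{\max}$, so \eqref{H} holds.

Assume \eqref{H} and $T<t_d$. By \eqref{squeeze}, $r$ is bounded away from zero. Thus $\dot r$ and $\dot\sigma$ are bounded, and $r,\sigma,\varrho,\varrho_1,\varrho_2$ extend continuously to $T$. If neither barrier vanished at $T$, then (ii) and \eqref{gaps} would give $0<|\sigma(T)|<\sigma_{\max}$. The solution would stay in a compact subset of $\mathcal D$, contrary to maximality.

So $\varrho_i(T)=0$ for some $i$. Then $\ln|\varrho_i|$ is unbounded on $[0,T)$, hence so is its derivative, and hence so is $\bar\kappa_2$. However,
\[
(\bar\kappa_1+\bar\kappa_2)\varrho=-\mathcal F-\mathcal G(a_M-z)
\]
is bounded. Therefore $\varrho(T)=0=\varrho_i(T)$.

If $i=1$, then $|\sigma(T)|=\sigma_{\max}$ by \eqref{gaps}. With $c=\cos\sigma_{\max}$, this gives
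\[
\dot\varrho_1(T)=(1-c)\big(1-c(1+c)/\kappa\big)>0,
\]
which is impossible because $\varrho_1$ reaches zero from above. Thus $i=2$, that is, $r(T)=V_M(t_d-T)$, and \eqref{gaps} gives $\sigma(T)=0$. This proves (iii). From such a state, $a_M=0$ keeps $\sigma=\varrho=0$ and $r=V_M(t_d-t)$ until $t_d$.
\end{proof}

\begin{remark}
If the law is taken to remain defined until $r=0$, as is done tacitly in \cite{skm}, then Steps~1 and~2 are the entire proof. Step~3 removes that assumption and has no counterpart in \cite{skm}. The rate in \eqref{env} equals the printed rate whenever $\bar\kappa_3\ge p\bar\kappa_1$, which includes the gains simulated there.
\end{remark}

\subsection{Extension: When the Actuator Hypothesis Holds}
The limit $a_{\max}$ cancels when the command in \eqref{law} is substituted into the model. Call the maximal solution of the resulting equations, with the condition on $a_M$ dropped from $\mathcal D$, the \emph{unsaturated solution}. For any $a_{\max}>|a_M(0)|$, the closed loop follows this solution up to the first time, if any, at which $|a_M|=a_{\max}$. Inequality \eqref{squeeze} and Step~2 apply to the unsaturated solution unchanged.

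\begin{theorem}\label{thm:peak}
In the setting of Theorem~\ref{thm:main}, let $\mathcal N>2$. Then the supremum $A$ of $|a_M|$ along the unsaturated solution is finite. Condition \eqref{H} holds if and only if $a_{\max}>A$.
\end{theorem}

\begin{proof}
The equivalence follows from the preceding paragraph. Since $z$ is bounded, it remains to bound $\alpha$. Let $C$ denote positive constants that may depend on the solution but not on $t$. Write
\[
x=r/V_M,\quad d=-\varrho_2,\quad s=|\sin\sigma|,\quad c=\cos\sigma_{\max},\quad
\ell_1=\dot\varrho_1/\varrho_1,\quad \ell=-\dot d/d .
\]
Then $h:=\varrho+d=xs^2/\kappa$, $\ s^2/(2d)\le\ell\le s^2/d$, and $\kappa>6$.

We first estimate the barriers. Let $E$ be the set of times at which $x\ell<3$. On $E$ we have $xs^2<6d$, so $b=\varrho_2$ and $\varrho/b>1-6/\kappa$. The equality in \eqref{diss} therefore gives $\int_E(\bar\kappa_2-\ell)\,dt<\infty$. Furthermore,
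\[
|\ell_1|\le\frac{c}{2x}+C(\bar\kappa_2-\ell)\quad\text{on }E .
\]
Indeed, if $|\ell_1|>c/(2x)$ there, then $\ell<6|\ell_1|/c$, so $\bar\kappa_2-\ell\ge\ell_1^2/(|\ell_1|+2\ell)\ge|\ell_1|/C$.

The derivative of $\ln(\varrho_1/x)$ is $\ell_1+\cos\sigma/x$. On $E$, it is thus at least $c/(2x)-C(\bar\kappa_2-\ell)$. Off $E$ it is positive, because $\varrho_1/x=\Lambda-1-d/x$ and $d/x$ has negative derivative there. Since $\varrho_1/x<\Lambda-1$, integration gives both $\varrho_1\ge x/C$ and $\int_Edt/x<\infty$. The derivative of $\ln(d/x^3)$ is at most $3/x$ on $E$ and at most zero off $E$. Hence $d\le Cx^3$.

Next consider $Y=s^3/d=(\kappa h/x)^{3/2}/d$. Where $\varrho\le0$, we have $h\le d$, so $Y^2\le\kappa^3d/x^3\le C$. Where $\varrho>0$, \eqref{loop} gives $\dot h\le-\ell h+\mathcal Gz$, while $|\mathcal Gz|/h\le C/s$ and $1/x<s^2/(\kappa d)$. At such times,
\[
\frac{\dot Y}{Y}\le-\frac\ell2+\frac3{2x}+\frac Cs
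\le\frac1s\Big[C-\Big(\frac14-\frac3{2\kappa}\Big)Y\Big].
\]
So $Y$ decreases whenever it is large, and it is therefore bounded.

Finally, $\varrho\ge-m(0)d$ gives $d\le Cxs^2$, and hence $|\varrho|\le Cxs^2$. Also $0\le\mathcal F\le2s^2$, $|\mathcal G|\ge xs/C$, and $\bar\kappa_1+\bar\kappa_2\le C/x+s^2/d$. It follows that $|\alpha|\le Cs(1/x+s^2/d)\le CY$.
\end{proof}

\section{Analytical Case Studies}\label{sec:cases}
The following examples show that each departure of Theorem~\ref{thm:main} from \cite[Theorem~2]{skm} is needed.

\subsection{Performance with small $a_{\max}$}
By \eqref{kin}, the derivative of $r\sin\sigma$ is $-a_Mr\dot r/V_M^2$. Within the FOV, $\dot r<0$. Integrating up to interception shows that every solution of Problem~\ref{prob}, under any guidance law, requires
\[
a_{\max}\ge\frac{2V_M^2|\sin\sigma(0)|}{r(0)} .
\]
Take the data $V_M=250$\,m/s, $r(0)=10$\,km, $\sigma(0)=60^\circ$, $\sigma_{\max}=80^\circ$, $\mathcal N=3$, and $t_d=42$\,s from \cite{skm}, with $a_M(0)=0$. This state is admissible for every $a_{\max}>0$, yet interception requires $a_{\max}>10.8$\,m/s$^2$. So the hypothesis in (iii) cannot be omitted.

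\subsection{The root and the rate of the envelope}
The printed envelope is \eqref{env} without the exponent $1/(2p)$ and with $p\bar\kappa_1$ in place of $\kappa_p$. Take $z(0)=0$, $\varrho(0)\ne0$, and $a_{\max}>|\alpha(0)|$. As $t\to0$, the printed bound becomes $\varrho/b\le(\varrho/b)^{2p}$. This is false, since $0<\varrho/b<1$.

Even with the root restored, the printed rate fails. Take $\varrho(0)=0$, $z(0)=1$, and $\sigma(0)>0$, and let $\bar\kappa_1\to\infty$ with all else fixed. In the local coordinates $(t,r,\varrho,z)$, this gain enters the equations only through the term $-\bar\kappa_1\varrho$, which pushes $\varrho$ toward its initial value. Hence there are $t_0,C>0$, independent of $\bar\kappa_1$, such that the unsaturated solution stays during $[0,t_0]$ in a fixed small box where $\mathcal Gz\ge1/C$ and $\bar\kappa_2\le C$. For each $\bar\kappa_1$, every large enough $a_{\max}$ produces this same arc. By \eqref{loop},
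\[
\varrho(t_0)\ge\frac{1-e^{-(\bar\kappa_1+C)t_0}}{C(\bar\kappa_1+C)},
\]
whereas the printed rate would give $\varrho(t_0)=O(e^{-\bar\kappa_1t_0})$.

\subsection{The two endings}
If $\varrho(0)=z(0)=0$, then $\varrho\equiv0$ by (ii), and \eqref{gaps} gives $|\dot\varrho_2|\le\sin^2\sigma=\kappa V_M|\varrho_2|/r$. Thus $\varrho_2$ cannot vanish while $r$ stays away from zero. For $\mathcal N>2$ and $a_{\max}>A$, it follows that $T=t_d$.

The early ending also occurs, even with a bounded command and an arbitrarily large actuator limit. Take $V_M=r(0)=z(0)=1$, $\sigma(0)=2\epsilon$, $t_d=1+\epsilon^3$, and any $a_{\max}\ge8$, with $\epsilon>0$ small. Put
\[
\delta=(-\varrho_2)^{1/3}\le\epsilon,\qquad u=\sigma/\delta,\qquad g=z-u^3/12 .
\]
Consider the region $1\le u\le3$, $|z-1|\le1/2$, $r\ge1/2$. There $\varrho$ is positive and of order $\delta^2$, and $\varrho_1$ is bounded away from zero. With constants independent of $\epsilon$,
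\[
\bar\kappa_1+\bar\kappa_2=\frac{u^2}{2\delta}+O(1),\qquad
\frac{\varrho}{\mathcal G}=\frac{u\delta}2+O(\delta^2),\qquad
\frac{\mathcal F}{\mathcal G}=O(\delta).
\]
Consequently,
\[
a_M=z-\frac{u^3}4+O(\delta),\quad \dot z=O(1),\quad
\dot\delta=-\frac{u^2}6+O(\delta^2),\quad \delta\dot u=g+O(\delta).
\]
Since $g\ge5/12$ at $u=1$ and $g\le-3/4$ at $u=3$, the solution cannot leave through these two faces. Since $\dot\delta\le-1/7$, it spends at most time $7\epsilon$ in the region, and in that time $r$ and $z$ change by $O(\epsilon)$. So it never leaves the region, $T\le7\epsilon<t_d$, and $|a_M|\le7$. By (iii), $\delta\to0$.

The ratio $y=g/\delta$ satisfies $\delta\dot y=-u^2y/12+O(1)$. Hence $y$ is bounded, and so is $\dot u$. Now $a_M$ is a smooth function of $(r,u,\delta,z)$ up to $\delta=0$, because $\delta\bar\kappa_2$, $\varrho/\delta^2$, $\mathcal F/\delta$, and $\delta/\mathcal G$ are. Thus $\dot a_M$ and $a_M^c$ are bounded.

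Finally, $g\to0$ gives $a_M\to-2z(T)\ne0$. But $r(T)=V_M(t_d-T)$, so arrival at $t_d$ forces straight flight after $T$. No continuous extension of $a_M$ achieves this, and the reset in Theorem~\ref{thm:main} is unavoidable.

\section{Conclusions}
For admissible initial states and $\mathcal N\ge1$, the corrected guarantees of the law in \cite{skm} follow from the inequality \eqref{squeeze}, the calculation \eqref{diss}, and a short continuation argument. Under \eqref{H}, the target is reached at the desired time within both constraints, possibly along a final straight segment that begins with a reset of the acceleration. The command cancels the saturation model, so the model does not by itself make the actuator sufficient. For $\mathcal N>2$, condition \eqref{H} amounts to the actuator limit exceeding a finite threshold, which depends on the engagement data and the gains.

\end{document}
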